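# Inverting a Steady State in Near-Linear Time for Every Monotone Link

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kumar, Tomkins, Vassilvitskii, and Vee showed that a consistent distribution on a graph can be matched, to relative error $\epsilon$ at every node, by a random walk driven by node scores. On a graph with $n$ nodes and $m$ edges, their bound is $\tilde O(n^2/\epsilon)$ passes over the edges when transition weights are linear in the scores. For other increasing link functions they state feasibility without a rate. Recent fixed-point algorithms make this general case polynomial. We make it near-linear: a deterministic algorithm handles arbitrary edge-dependent links in time $\tilde O(m\min\{n,1/\epsilon\}^2)$. A second implementation needs only $\tilde O(1/\epsilon^3)$ local iterations, and it extends to general monotone mappings from scores to transitions. The hidden factors in our bounds are polylogarithmic in $n$, $1/\epsilon$, the inverse of the smallest probability, and the range and steepness of the log-links.

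## 1. INTRODUCTION

Popularity counts are often public when the choices behind them are not. Kumar et al. [14] proposed recovering the choices from the counts. Every node $j$ receives a score $s_j$, and a user at $i$ moves to a neighbor $j$ with probability proportional to $f(w_{ij},s_j)$, where $w_{ij}$ is an edge weight. We call $s\mapsto f(w_{ij},s)$ the *link* of the edge.

Their main theorem [14, Theorem 5] treats the link $f(w,s)=ws$. It finds scores that reproduce any consistent target within a factor $1\pm\epsilon$ at each node. Their bound on the number of iterations is
$$O\Big(\frac{n^2}{\epsilon}\log\frac{nW}{\epsilon p_{\min}}\Big),$$
where the weights lie in $[1,W]$ and $p_{\min}$ is the smallest target probability [14, Theorem 10]. They also state, without proof or rate, that every continuous, increasing, unbounded link is feasible [14, Theorem 12].

The linear link is special because it leads to a convex program. Simple alternatives, such as $w+s$ or $s^w$, do not fit that program. This raises a question:

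*Can a steady state be inverted in nearly linear time, whatever the links are?*

We show that it can. Let $b$ be the size bound of Section 3, which is roughly the number of bits in a log-score or a probability. Up to powers of $b$:

1. For arbitrary links, the scores can be found in time $O(m\min\{n,1/\epsilon\}^2)$. This saves a factor of at least $n$ over the bound of [14], and a factor of $n^2$ for fixed $\epsilon$.
2. They can also be found in $O(1/\epsilon^3)$ iterations. In each iteration, every node solves one equation in one unknown using data from its neighbors.
3. The same number of iterations suffices for monotone mappings that do not come from links. An iteration then has near-linear cost if out-degrees are bounded.

For example, for the link $w+s$ we have $b=O(\log\frac{1}{\epsilon p_{\min}}+\log\log(2W))$.

The algorithm solves the problem on coarse grids of scores. A coarse solution can be misleading only because of nodes whose chosen cell contains their true score. Bisecting the chosen cells lets this happen only $O(b)$ times per node. Waiting until it happens to no node takes about $n$ rounds, but waiting until it happens to little probability mass takes far fewer. We then spend a small part of the permitted error to confine the solution to smaller windows. The mass of the nodes that escape their windows decays geometrically, which gives accuracy at every node.

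## 2. RELATED WORK

With links of the product form $w_{ij}g(s_j)$, inversion is matrix scaling; see Qu et al. [16]. Strongly polynomial algorithms are known for this case [15, 9]. So are fast second-order methods [3, 7], and a high-accuracy almost-linear algorithm for polynomially bounded entries [5]. These depend on $\epsilon$ only through its logarithm, and we do not improve on them. They use the product form and do not cover general links.

Nonlinear systems with the sign pattern studied here go back to Rheinboldt [17]. Berry, Gandhi, and Haile [4] study when such demand systems are invertible. Galichon, Kominers, and Weber [12] solve nonlinear matching equations by alternating between the two sides of the market. We use their device of placing an unknown on each side.

The closest general results concern $\ell_1$-nonexpansive maps. A sufficiently damped score update preserves order and sums, so it is such a map [8]. Haslebacher et al. [13] find an approximate fixed point using a number of evaluations quadratic in the dimension, without a polynomial time bound. Fan and Kim [11] and the preprint [19] achieve time polynomial in the dimension and $\log(1/\epsilon)$. Polynomial time for general links therefore follows from known work, and we do not claim it as new.

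Each evaluation of the map is a pass over the graph. The bounds just cited allow polynomially many passes, while bounds for plain damped iteration are exponential in $b$. To our knowledge, the near-linear time bound and the polylogarithmic iteration bound below are the first for general links.

Several ingredients are borrowed. Charging unsuccessful rounds to a fixed solution follows Clarkson [6]. Recentering ever steeper penalties resembles Allen-Zhu's recursive regularization [2]. Lemma 5 combines the score ladder of [14] with a level-set argument of the kind used for proportional allocation [1]. Lemma 9 uses dynamic trees [18] as Dean and Munshi [10] do for stable allocations. The iteration in Lemma 10 is the ascending method of [14], run on an interpolated problem.

## 3. PRELIMINARIES

As in [14, Section 4.1], we work with a bipartite graph $G=(L,R,E)$ with $n$ nodes and $m$ edges. Nodes $i\in L$ are *rows*, nodes $j\in R$ are *columns*, and $\Gamma(i)$ is the set of neighbors of $i$. The masses satisfy $p_v\ge p_{\min}>0$ and $p(L)=p(R)=1$.

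We write scores as $s_j=e^{x_j}$ with $x_j\ge0$, and regard each link $f_{ij}$ as a function of $x_j$. Any other increasing parametrization would do. Links are positive, continuous, nondecreasing, and unbounded. Put
$$T_{ij}(x)=\frac{f_{ij}(x_j)}{\sum_{k\in\Gamma(i)}f_{ik}(x_k)},\qquad q_j(x)=\sum_{i:\,j\in\Gamma(i)} p_iT_{ij}(x).$$

**PROBLEM 1 (INVERSION).** *Given $\epsilon\in(0,1)$, find $x$ such that $(1-\epsilon)p_j\le q_j(x)\le(1+\epsilon)p_j$ for every column $j$.*

The masses are *consistent* with $G$ if some nonnegative edge weighting has total $p_v$ at each node $v$. Consistency implies that for every $A\subseteq R$,
$$p(\{i:\Gamma(i)\subseteq A\})\ \le\ p(A)\ \le\ p(\{i:\Gamma(i)\cap A\ne\emptyset\}).\tag{1}$$

Set $\beta=\epsilon/20$, $\tau=\beta p_{\min}/2$, and $H=\min\{n,\lceil 2\beta^{-1}\ln(2/p_{\min})\rceil\}$. A *ladder* is a sequence $0=\sigma_0<\dots<\sigma_{2H+1}=\sigma^*$ with gaps at least 1 and the following property: for every edge, $T_{ij}\ge1-\tau$ when $x_j=\sigma_{k+1}$ and all other coordinates equal $\sigma_k$. A ladder exists because the links are unbounded.

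The share $\sum_{j\in A}T_{ij}$ is nondecreasing in the coordinates of $A$ and nonincreasing in the others. Suppose that $x\le\sigma_k$ on $A$, that $x\ge\sigma_k$ off $A$, and that some neighbor of $i$ has coordinate at least $\sigma_{k+1}$. Comparing $x$ with the point in the definition of a ladder gives
$$\sum_{j\in A}T_{ij}(x)\le\tau.\tag{2}$$

**DEFINITION 2 (SIZE BOUND).** *An integer $b\ge20$ is a size bound if $2^b$ is at least $n$, $1/\beta$, $1/p_{\min}$, and $\sigma^*$, and bounds both the absolute value and the Lipschitz constant of every $\ln f_{ij}$ on $[0,\sigma^*]$.*

For the links $ws$ and $w+s$ with $w\in[1,W]$, take $\sigma_k=k\ln(2nW/\tau)$. Since $n\le2/p_{\min}$, this gives the value of $b$ quoted in Section 1. For $s^w$ with $w\in[1,2]$, take $\sigma_{k+1}=2\sigma_k+\ln(n/\tau)$, which gives $b=O(\epsilon^{-1}\log(2/p_{\min}))$.

The algorithm is given $b$, $\sigma_H$, and $\sigma^*$. We charge unit cost for real arithmetic, comparisons, exponentials, and evaluations of $\ln f_{ij}$. No derivatives or inverses of the links are needed.

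## 4. SOLVABILITY IN NEAR-LINEAR TIME

This section proves our main result.

**THEOREM 3.** *Let $p$ be consistent with $G$, and let the links have size bound $b$. Then Problem 1 can be solved deterministically in either of the following ways:*

*(a) with $O\big(m\log n\cdot\min\{b^{10}/\epsilon^2,\ n^2b^2\}\big)$ operations;*

*(b) in $O(b^{15}/\epsilon^3)$ iterations, each costing $O(mb)$ amortized operations and passing information only between neighbors.*

### 4.1 Reduction to a balancing problem

**DEFINITION 4 (SYSTEM).** *A system of size $b$ consists of a finite set $V$, targets $a_v\ge2^{-b}$ with $a(V)\le3$, and finitely many terms $g:\mathbb R^V\to\mathbb R^V_{\ge0}$. The sum $\ell$ of the terms is the load. We require:*

*(S1) If $\chi\in\{\pm1\}^V$ and $\chi_v(x_v-y_v)\ge0$ for all $v$, then $\sum_v\chi_v(g_v(x)-g_v(y))\ge0$ for every term $g$.*

*(S2) The terms are Lipschitz from the maximum norm to the 1-norm, with constants summing to at most $2^b$. Also $\ell_v\le2^b$.*

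*(S3) If $x_v\le-2^b$ then $\ell_v(x)\le a_v/2$. If $x_v\ge2^b$ then $\ell_v(x)\ge2a_v$.*

*A point $x$ is balanced if $|\ell_v(x)-a_v|\le\beta a_v$ for all $v$.*

We build the *link system* on $V=L\cup R$. Let $t^+$ denote $t$ clamped to $[0,\sigma^*]$, and let $\operatorname{ramp}(t)$ denote $t$ clamped to $[0,1]$. With $M=2^{b+2}$, define
$$F_{ij}(t)=\ln f_{ij}(t^+)+\min\{t,0\},\qquad \phi_{ij}(x)=\min\big\{2,\ e^{\min\{x_i,M\}+F_{ij}(x_j)}\big\}.$$
Each edge has a term that places the load $\phi_{ij}$ on both of its ends. Each node has a term that places a load $u_v$ on that node alone:
$$u_i=2p_i\operatorname{ramp}(x_i-M),\qquad u_j=10\beta p_j\operatorname{ramp}(x_j-\sigma_H)+3p_j\operatorname{ramp}(x_j-\sigma^*).$$
The targets are $a_i=p_i$ for rows and $a_j=(1+5\beta)p_j$ for columns.

**LEMMA 5.** *This is a system of size $O(b)$. The column coordinates of any balanced point lie in $[0,\sigma^*]$ and solve Problem 1.*

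PROOF. For an edge term, the sum in (S1) is $(\chi_i+\chi_j)(\phi_{ij}(x)-\phi_{ij}(y))$. It vanishes if the signs differ, and it is nonnegative by monotonicity if they agree. Node terms are nondecreasing, so they satisfy (S1) too. Each $\phi_{ij}$ is $2(1+2^b)$-Lipschitz and at most 2, which gives (S2) with $O(b)$ in place of $b$.

If $x_v\le-2M$, then $u_v=0$ and each edge at $v$ carries at most $\exp(-3\cdot2^b)$. If $x_v\ge2M$, then $u_v\ge2a_v$. This gives (S3).

Let $x$ be balanced, and let $\phi(v)$ be the total edge load at $v$. Every row has $\phi(i)\le(1+\beta)p_i<2$, so the cap at 2 is inactive. Row $i$ therefore splits $\phi(i)$ in proportion to $e^{F_{ij}(x_j)}$. Every column has $(1+3\beta)p_j\le\ell_j\le(1+7\beta)p_j$. Hence
$$\phi(j)\ge(1+3\beta)p_j\ \text{ if }x_j\le\sigma_H,\qquad \phi(j)\le(1-3\beta)p_j\ \text{ if }x_j\ge\sigma_{H+1}.$$

Let $A_k=\{j:x_j<\sigma_k\}$, and suppose $A_0\ne\emptyset$. Since $A_k$ contains every column with a negative coordinate, the share of $\phi(i)$ sent to $A_k$ is at most $\sum_{j\in A_k}T_{ij}(x^+)$. By (2), this is at most $\tau$ unless $\Gamma(i)\subseteq A_{k+1}$. For $k<H$, (1) now gives
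$$(1+3\beta)p(A_k)\le(1+\beta)\big(p(A_{k+1})+\tau\big).$$
Since $\tau\le\beta p(A_k)/2$, we get $p(A_{k+1})\ge(1+\beta)p(A_k)$. After $H$ such steps we have either more than $n$ columns or mass greater than 1. So $A_0=\emptyset$.

Now every $F_{ij}(x_j)$ is at least $-2^b$. A row with $x_i\ge M$ would have an edge carrying 2, so $x_i<M$ and $u_i=0$. It follows that
$$\phi_{ij}=\phi(i)\,T_{ij}(x^+),\qquad|\phi(i)-p_i|\le\beta p_i.\tag{3}$$

Let $Z_k=\{j:x_j>\sigma_k\}$. By (2), a row adjacent to $Z_{k+1}$ sends a share of at least $1-\tau$ to $Z_k$. For $H<k\le2H$, (1) and (3) give
$$(1-3\beta)p(Z_k)\ge(1-\beta)(1-\tau)p(Z_{k+1}).$$
Thus $p(Z_k)\ge(1+\beta)p(Z_{k+1})$, and the same count shows that $Z_{2H+1}=\emptyset$.

All columns therefore lie in $[0,\sigma^*]$, where $|\phi(j)-p_j|\le7\beta p_j$. By (3), $q_j/p_j$ lies between $\frac{1-7\beta}{1+\beta}$ and $\frac{1+7\beta}{1-\beta}$. Both are within $\epsilon$ of 1. ∎

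### 4.2 Algorithm for systems

From now on $b$ denotes the size of the system, with $b\ge20$ and $2^{-b}\le\beta\le1/20$. The parameters are
$$\Omega=2^{4b},\quad\delta=2^{-12b},\quad B=17b,\quad P=2bB,\quad\lambda=\frac{\beta}{P+2},\quad\kappa=\frac{\lambda}{1000B}.$$
Let $Q$ be the least odd integer that is at least $3B/\kappa$. Note that $\lambda\ge2^{-2b}$ and $Q=O(b^4/\epsilon)$.

Each node keeps a level $d_v$ and a *window* $[c_v-r_v,c_v+r_v]$. These define its *demand*
$$D_v(t)=d_v-\lambda a_vz_v(t),\qquad z_v(t)=\frac{t-c_v}{r_v}\text{ clamped to }[-1,1].$$
We write $z(x)=(z_v(x_v))_v$ and $D(x)=(D_v(x_v))_v$, and use the weighted norm $\|z\|=\sum_va_v|z_v|$. A node is *open* if $r_v>\delta$. Let $U$ be the sum of $a_v$ over the open nodes.

Each node also keeps a grid that divides $[-\Omega,\Omega]$ into closed cells. A *coarse solution* consists of:

- a cell $I_v$ and a point $x_v\in I_v$ for each node;
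- a random point $X^g\in\prod_vI_v$ for each term $g$.

Its *defect* is $\rho=\big\|\sum_g\mathbb E\,g(X^g)-D(x)\big\|_1$. It is *admissible* if
$$\rho\le\delta+\kappa\big(U+\|z(x)\|\big).\tag{4}$$
Section 4.4 constructs admissible solutions. The random points only describe averages; nothing is sampled.

**Algorithm 1** Balancing by shrinking windows

1. Set $d_v=a_v$, $c_v=0$, and $r_v=\Omega$ for every $v$.
2. For each phase $t=0,\dots,P-1$:
   1. Give node $v$ the grid $\{-\Omega,\ c_v-r_v,\ c_v,\ c_v+r_v,\ \Omega\}$.
   2. For each round $k=1,\dots,Q$, find an admissible coarse solution, with point $x^k$. Then bisect each chosen cell that is longer than $\delta$.
   3. Let $\hat x_v$ be the median of $x^1_v,\dots,x^Q_v$. Compute $\hat z_v=z_v(\hat x_v)$ and replace $d_v$ by $d_v-\lambda a_v\hat z_v$.
   4. If $|\hat z_v|\le1/2$, set $c_v=\hat x_v$ and halve $r_v$. Otherwise *reset* $v$ by setting $c_v=0$ and $r_v=\Omega$.
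3. Return $c$.

### 4.3 Algorithm analysis

Between resets the windows of a node are nested, so they stay in $[-\Omega,\Omega]$. A phase changes $d_v$ by at most $\lambda a_v$, so every demand lies in $[(1-\beta)a_v,(1+\beta)a_v]$. By (S3) and the Poincaré–Miranda theorem, each phase has an *exact solution*: a point $y\in[-2^b,2^b]^V$ with $\ell(y)=D(y)$. We use $y$ only in the analysis.

A coarse solution *hits* $v$ if $I_v$ is longer than $\delta$ and contains $y_v$ in its interior.

**LEMMA 6.** *Fix an exact solution $y$. A coarse solution with defect $\rho$ whose set of hit nodes is $S$ satisfies*
$$\lambda\|z(x)-z(y)\|\le\rho+2^b\delta+3a(S).$$
*During one phase, each node is hit at most $B$ times.*

PROOF. Call $v$ *fine* if $I_v$ contains $y_v$ in its interior and has length at most $\delta$. In each $X^g$, replace the fine coordinates by those of $y$. Let $\psi$ be the resulting total expected load. By (S2), $\|\psi-D(x)\|_1\le\rho+2^b\delta$.

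If $v$ is neither hit nor fine, set $\chi_v=1$ when $I_v\subseteq[y_v,\infty)$ and $\chi_v=-1$ otherwise. Since $D_v$ is nonincreasing,
$$\chi_v\big(D_v(x_v)-D_v(y_v)\big)=-|D_v(x_v)-D_v(y_v)|.$$
For a fine node, (S1) permits either sign, and we choose one that satisfies the same identity.

Apply (S1) to $y$ and each outcome of the modified $X^g$, choosing the signs on $S$ to suit that outcome. Terms are nonnegative, so the summand of $v\in S$ is at most $g_v(X^g)+g_v(y)$. Taking expectations and summing over the terms gives
$$\sum_{v\notin S}\chi_v\big(\psi_v-D_v(y_v)\big)+\sum_{v\in S}\big(\psi_v+D_v(y_v)\big)\ge0.$$
Replacing $\psi$ by $D(x)$, we obtain
$$\sum_{v\notin S}|D_v(x_v)-D_v(y_v)|\le\rho+2^b\delta+\sum_{v\in S}\big(D_v(x_v)+D_v(y_v)\big).$$
Add $\sum_{v\in S}|D_v(x_v)-D_v(y_v)|$ to both sides. The left side becomes $\lambda\|z(x)-z(y)\|$. On the right, each $v\in S$ contributes twice the larger of its two demands, which is at most $3a_v$.

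For the second claim, at most one cell contains $y_v$ in its interior, and every hit bisects that cell. There are therefore at most $\log_2(2\Omega/\delta)\le B$ hits. ∎

Define the *error* of a point relative to the current levels and windows by
$$\operatorname{err}(y)=\|\ell(y)-d\|_1/\lambda+\|z(y)\|.$$
Put $\eta_t=2^{-\lfloor t/B\rfloor}$, so that $\eta_t\ge\eta_P=2^{-2b}$ for $t\le P$.

**LEMMA 7.** *For $0\le t\le P$, the following hold after $t$ phases.*

*(i) Some point has error at most $\eta_t$.*

*(ii) $U\le10B\eta_t$.*

*(iii) If $t<P$, the nodes reset in the next phase have total target at most $5\eta_t$.*

PROOF. We use induction on $t$. Initially, the Poincaré–Miranda theorem gives a point of $[-2^b,2^b]^V$ with load $a=d$. Its error is at most $3\cdot2^b/\Omega\le1$, so (i) holds at $t=0$.

*The open mass.* If $t<B$, then (ii) holds because $U\le3$. If $t\ge B$, every open node was reset in one of the previous $B$ phases. By (iii) for those phases, $U\le5B\eta_{t-B}=10B\eta_t$.

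It remains to take $t<P$ and prove (iii) at $t$ and (i) at $t+1$. Write $\eta=\eta_t$. Let $y^\circ$ be the point from (i), and let $y$ be an exact solution for this phase.

*The exact solution is near the centers.* Choose signs with $\chi_v(y_v-y^\circ_v)\ge0$. Summing (S1) over the terms and substituting $\ell(y)=D(y)$ gives
$$\lambda\sum_v\chi_va_vz_v(y_v)\le\|\ell(y^\circ)-d\|_1.$$
Since each $z_v$ is nondecreasing,
$$\|z(y)-z(y^\circ)\|=\sum_v\chi_va_v\big(z_v(y_v)-z_v(y_v^\circ)\big)\le\operatorname{err}(y^\circ)\le\eta.$$
Hence $\|z(y)\|\le2\eta$.

*The medians are near the exact solution.* If $v$ is not open, its window consists of two cells of length at most $\delta$. It can therefore be hit only if $y_v$ is outside the window, and then $|z_v(y_v)|=1$. So the nodes that can be hit have total target at most $U+2\eta\le12B\eta$.

Let $e_k=\|z(x^k)-z(y)\|$, and let $\bar e$ be the average of the $e_k$. Average Lemma 6 over the rounds, using (4) and $\|z(x^k)\|\le2\eta+e_k$:
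$$(\lambda-\kappa)\bar e\le\Big(\kappa+\frac{3B}{Q}\Big)(U+2\eta)+(1+2^b)\delta\le24B\kappa\eta+\frac{\lambda\eta}{1000}=\frac{\lambda\eta}{40}.$$
By monotonicity, $\hat z_v$ is the median of the values $z_v(x^k_v)$. At least half of these values are as far from $z_v(y_v)$ as their median is. Therefore
$$\|\hat z-z(y)\|\le2\bar e\le\eta/10.\tag{5}$$
The reset nodes have total target at most $2\|\hat z\|\le2(2\eta+\eta/10)\le5\eta$. This proves (iii).

*The exact solution serves the next phase.* Let primes denote updated quantities. By (5), $\|\ell(y)-d'\|_1/\lambda\le\eta/10$. For a node that is not reset,
$$|z'_v(y_v)|\le2|z_v(y_v)-\hat z_v|.$$
If $y_v$ is in the old window, this follows from halving the radius. If it is outside, the right side is at least 1. For a reset node, $|z'_v(y_v)|\le2^b/\Omega=2^{-3b}$. The new error of $y$ is thus at most $3\eta/10+3\cdot2^{-3b}\le\eta/2\le\eta_{t+1}$. ∎

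**LEMMA 8.** *Algorithm 1 returns a balanced point.*

PROOF. At the end, $U\le170b\cdot2^{-2b}<2^{-b}$, so no node is open. The point $y^\circ$ from Lemma 7(i) has $\|z(y^\circ)\|<2^{-b}$, so each of its coordinates lies in its window. Hence $\|y^\circ-c\|_\infty\le\delta$, and
$$|\ell_v(c)-a_v|\le2^b\delta+\lambda\eta_P+|d_v-a_v|\le(P+2)\lambda a_v=\beta a_v.\qquad∎$$

### 4.4 Rate of convergence

We give two ways to find coarse solutions of the link system. Suppose every grid has at most $K$ cells. Note that $D_v$ is linear on each cell.

**LEMMA 9.** *A coarse solution with defect zero can be found with $O(mK\log n)$ operations.*

PROOF. Each node has a pointer into its grid. Columns start at $-\Omega$ and advance upward. Rows start at $\Omega$ and advance downward. Each node also remembers its previous position, which initially equals its current one.

Add a ground node $o$ that never moves. Evaluating at the pointers, define nominal flows
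$$\Phi(o,i)=D_i-u_i,\qquad\Phi(i,j)=\phi_{ij},\qquad\Phi(j,o)=D_j-u_j,$$
and set $\Phi(v,w)=-\Phi(w,v)$. Advancing $v$ weakly increases every $\Phi(w,v)$. By (S3), the nominal net inflow of $v$ is negative at its first grid point and positive at its last, wherever the other pointers are.

We maintain an antisymmetric flow $\psi$, initially equal to $\Phi$, with two invariants:

- The net inflow of every $v\ne o$ is at most zero.
- For each adjacent ordered pair $(w,v)$, the flow $\psi(w,v)$ is at least the nominal flow with $w$ at its current position and $v$ at its previous one.

Say that $v$ has a *claim* on $w$ if $\psi(w,v)<\Phi(w,v)$. Increasing $\psi(w,v)$ to at most $\Phi(w,v)$ preserves the second invariant in both directions. So does advancing a node that has no claims. Such a node has nominal net inflow at most zero, so it is not at its last grid point and can advance.

Keep a forest in which each nonroot has a claim on its parent, and $o$ is a root. While some $v\ne o$ has negative net inflow, find its root $w$ and act as follows.

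1. If $w=o$, push flow down the tree path to $v$ until a claim is exhausted or $v$ has net inflow zero.
2. If $w\ne o$ has no claim, cut off its children and advance it.
3. Otherwise take a claim of $w$ on some $w'$. If $w'$ is in another tree, make it the parent of $w$. If it is in the same tree, push flow around the resulting cycle until a claim is exhausted.

Exhausted claims are cut from the forest at once. Each step preserves both invariants.

A node acquires claims only when it advances, so its edges need to be scanned only once per advance. Advances thus account for $O(mK)$ scans, new claims, and cuts. Every push exhausts a claim or permanently removes a deficit. The number of links exceeds the number of cuts by at most $n$. Dynamic trees support linking, cutting, finding roots, path minima, and path additions in $O(\log n)$ amortized time [18]. This gives the time bound.

At termination all net inflows are zero. Let $I_v$ be a cell containing the current and previous positions of $v$. By the second invariant and antisymmetry, $\psi(i,j)$ lies between the values of $\phi_{ij}$ at two corners of $I_i\times I_j$. It is therefore the expectation under a mixture of those corners.

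Likewise, the ground flow at $v$ is a mixture of the values of $D_v-u_v$ at the ends of $I_v$. Use this mixture for the node term, and let $x_v$ be its mean. Since $D_v$ is linear on $I_v$, flow conservation says that the expected load at $v$ equals $D_v(x_v)$. ∎

**LEMMA 10.** *An admissible coarse solution can be found in $O(b^2K/\kappa)$ local iterations, each costing $O(m\log(bK))$ operations.*

PROOF. Let $J=2b+1$. Let $\omega:[0,1]\to[0,1]$ be piecewise linear with $\omega(k/J)=(2^k-1)/(2^J-1)$ for $k=0,\dots,J$. Its slope is at most $J\big(\omega+1/(2^J-1)\big)$.

Number the grid points of $v$ from zero, and give $v$ a real index $\xi_v=k+\theta$ with $\theta\in[0,1]$. Let $x_v$ be the point a fraction $\theta$ of the way from grid point $k$ to grid point $k+1$. Independently for each node, let $X_v$ be grid point $k+1$ with probability $\omega(\theta)$, and grid point $k$ otherwise. Define
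$$\psi_v=\mathbb E\,\ell_v(X),\qquad\tilde D_v=D_v(x_v)-\kappa a_v(\xi_v-\xi_v^0)/K,$$
where $\xi^0_v$ is the index of $c_v$. Then $a_v/2<\tilde D_v<2a_v$.

With the other indices fixed, $\psi_v-\tilde D_v$ is continuous and strictly increasing in $\xi_v$, and it changes sign by (S3). It has at most $JK$ linear pieces, so binary search finds its zero exactly. We say that $v$ *responds* when it moves to this zero. Each probe uses at most four evaluations per incident edge.

On one cell, $\psi_v=(1-\omega)h_0+\omega h_1$ for constants $0\le h_0\le h_1\le2^b$. Consequently
$$\frac{\partial\psi_v}{\partial\xi_v}\le J\Big(\omega h_1+\frac{2^b}{2^J-1}\Big)\le J(\psi_v+a_v).\tag{6}$$

Start the columns at index zero and let the rows respond. In each iteration, all columns respond simultaneously, and then all rows respond. By induction, columns only rise, rows only fall, and the following hold.

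- Each column has a nonnegative deficit $\tilde D_j-\psi_j$ between iterations. Its own response makes the deficit zero, and the other moves cannot raise its load.
- The total column load does not decrease from one iteration to the next. It equals $\sum_i(\tilde D_i-\mathbb E u_i)+\sum_j\mathbb E u_j$, and each summand is nondecreasing over time.

The total deficit therefore falls by at least the fall in $\sum_j\tilde D_j$.

Suppose column $j$ responds by raising its index by $\mu$. With the others held fixed, its load stays below $2a_j$, so by (6) the load rises by at most $3Ja_j\mu$. Meanwhile $\tilde D_j$ falls by at least $\kappa a_j\mu/K$. These two changes sum to its deficit. Hence the fall in $\tilde D_j$ is at least a fraction $\kappa/(\kappa+3JK)$ of that deficit.

The total deficit starts at no more than 6, so it is at most $\delta$ after $O(b^2K/\kappa)$ iterations. Use $X$ as the random point of every term. The defect is then at most
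$$\delta+\kappa\sum_va_v|\xi_v-\xi^0_v|/K.$$
We always have $|\xi_v-\xi_v^0|/K\le1$. If $v$ is not open, its window consists of two cells that are never bisected. Then $|\xi_v-\xi_v^0|=|z_v(x_v)|$ inside the window, and $|z_v(x_v)|=1$ outside it. This proves (4). ∎

PROOF OF THEOREM 3. By Lemmas 5 and 8, Algorithm 1 solves Problem 1. It needs $PQ=O(b^6/\epsilon)$ coarse solutions, on grids with at most $K=Q+4=O(b^4/\epsilon)$ cells. Lemma 9 gives $O(mb^{10}\epsilon^{-2}\log n)$ operations. Since $1/\kappa=O(b^3/\epsilon)$, Lemma 10 gives $O(b^{15}/\epsilon^3)$ iterations. Maintaining the grids and computing the medians fits within these bounds and needs no communication.

For the second bound in (a), keep the initial levels and windows and run $nB+1$ rounds using Lemma 9. By the count in Lemma 6, some round hits no node. In that round,
$$\|x-y\|_\infty\le\frac{\Omega\,2^b\delta}{\lambda\,2^{-b}}\le2^{-4b}.$$
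Thus $|\ell_v(x)-a_v|\le2^{-3b}+\lambda a_v\le\beta a_v$. Test the point from each round and return a balanced one. The grids have $O(nb)$ cells, so the total cost is $O(mn^2b^2\log n)$. ∎

A local algorithm cannot avoid a polynomial dependence on $1/\epsilon$. Take a path with rows $0,\dots,k$ and columns $1,\dots,k$, where column $j$ is adjacent to rows $j-1$ and $j$. Give the end rows masses $\gamma/k$ and $(1-\gamma)/k$, and give every other node mass $1/k$. Summing over the first $i$ columns shows that any solution has $|T_{i,i+1}-\gamma|\le i\epsilon$ for $0<i<k$. For even $k\le1/(3\epsilon)$, the two middle scores must therefore distinguish $\gamma=1/4$ from $\gamma=3/4$. These instances differ only at the ends, so $\Omega(\min\{n,1/\epsilon\})$ local iterations are necessary.

### 4.5 Generalizations

The introduction of [14] also considers mappings that do not come from links. Call a mapping *monotone* if each row $T_i$ is a distribution on $\Gamma(i)$ that depends only on the scores in $\Gamma(i)$, and $T_{ij}$ is nonincreasing in $x_k$ for $k\ne j$. We assume that $T_{ij}\to1$ as $x_j\to\infty$ with the other scores fixed.

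Ladders exist and (2) holds as before. In Definition 2, replace the conditions on the links by the requirement that each $T_{ij}$ is $2^b$-Lipschitz on $[0,\sigma^*]^R$ in the maximum norm.

**THEOREM 11.** *Let $p$ be consistent with $G$, and let every row have at most $\Delta$ neighbors. For any monotone mapping with size bound $b$, Problem 1 can be solved deterministically in $O(b^{15}/\epsilon^3)$ local iterations. Each iteration evaluates $O(2^\Delta mb)$ transition probabilities.*

PROOF. Take $V=R$, with the column targets and node terms of Section 4.1. For each row $i$, add a term $g$ with
$$g_j(x)=p_i\operatorname{ramp}(1+x_j)\,T_{ij}(x^+).$$
Conditions (S2) and (S3) hold with size $O(b)$.

For (S1), note that $g_j$ is nonincreasing in $x_k$ for $k\ne j$. Also, $\sum_jg_j$ is nondecreasing in each $x_k$. For $x_k\le0$ only the ramp of $k$ changes, and for $x_k\ge0$ the sum equals
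$$p_i\Big(1-\sum_{j\ne k}\big(1-\operatorname{ramp}(1+x_j)\big)T_{ij}(x^+)\Big).$$
Thus for every set $A$, the sum $\sum_{j\in A}g_j$ is nondecreasing in the coordinates of $A$ and nonincreasing in the rest. Applying this to $\{j:\chi_j=1\}$ and to its complement gives (S1).

Write $\phi_{ij}$ for the load that row $i$ places on $j$. Then $\phi_{ij}\le p_iT_{ij}(x^+)$, with equality when no coordinate is negative. The inequality supplies the bound on the sets $A_k$ in Lemma 5, and the equality supplies (3). The proof of that lemma therefore shows that a balanced point solves Problem 1. Lemmas 6–8 hold for every system.

Finally, run the method of Lemma 10 without row responses. Its two listed facts still hold: raising other columns cannot increase a column's load, and the total load is nondecreasing in every coordinate. The rest of its proof is unchanged. An expectation for one edge has at most $2^\Delta$ outcomes, and each response makes $O(b)$ probes. ∎

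## 5. CONCLUSIONS

At any fixed accuracy, steady-state inversion with arbitrary monotone links takes time $m\cdot\operatorname{poly}(b)$ and $\operatorname{poly}(b)$ local iterations, with a relative guarantee at every node. Convexity of the linear model is not needed for either bound.

We have not optimized the powers of $b$ or tested the algorithm on data. Three questions remain open here:

- Can near-linear time be combined with polylogarithmic dependence on $1/\epsilon$, as it can for matrix scaling?
- What is the right exponent of $1/\epsilon$ for local algorithms?
- Can the factor $2^\Delta$ in Theorem 11 be made polynomial?
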